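\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm,xspace,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mh}{\widehat{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\algo}{\textsc{MMP-PCA}\xspace}
\newcommand{\prevalgo}{\textsc{SMP-PCA}\xspace}

\title{Single Pass PCA of Matrix Products:\\ The Optimal Sketch Size for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a linear sketch of two $d\times n$ matrices $A$ and $B$ must be to yield a low rank approximation of $A^TB$ with additive spectral error $\eps\|A\|\|B\|$. If the normalized singular values of both matrices are bounded by $1=a_1\ge a_2\ge\cdots$, and $d$ is large, the answer is
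\[
\Theta\Big(n\sum_i\min\{1,a_i^2/\eps^2\}+\eps^{-2}\big(\textstyle\sum_i a_i\big)^2\Big).
\]
This holds for every sequence $a$, with absolute constants and no logarithmic gap. The best earlier bound was $O(n\eps^{-2}\sum_i a_i^2)$. For geometric decay, for example, the size drops from $n/\eps^2$ to $n\log(1/\eps)+1/\eps^2$. The upper bound comes from a multilevel sketch that is computed in one pass over entries arriving in any order. It improves the main theorem of Wu, Bhojanapalli, Sanghavi and Dimakis, and also the stronger guarantee that follows from the work of Cohen, Nelson and Woodruff.
\end{abstract}

\section{Introduction}\label{intro}
Let $A$ and $B$ be $d\times n$ matrices whose entries can be read once, in an order that we do not control. We want a rank-$r$ matrix that is close to $A^TB$ in spectral norm, and we want to store as little as possible. With $A=B$ this is Principal Component Analysis (PCA). With $A\ne B$ it covers the compression of co-occurrence and cross-covariance matrices.

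Wu, Bhojanapalli, Sanghavi and Dimakis~\cite{wu} gave a single pass algorithm for this problem, called \prevalgo. It keeps random projections $\Pi A$ and $\Pi B$ and the column norms, estimates a sample of the entries of $A^TB$, and completes the matrix. The best space bound that we know of comes from a simpler method. Cohen, Nelson and Woodruff~\cite{cnw} prove that $(\Pi A)^T\Pi B$ is within $\eps\|A\|\|B\|$ of $A^TB$ once $\Pi$ has $O(\tilde r/\eps^2)$ rows, where $\tilde r$ bounds the stable ranks. Truncating this estimate solves the problem with $O(n\tilde r/\eps^2)$ stored numbers. That number of rows is optimal for estimates of the form $(\Pi A)^T\Pi B$ with an oblivious $\Pi$. Smaller summaries are known when matching rows of $A$ and $B$ arrive together~\cite{cod}, but they do not apply to arbitrary order. Appendix~\ref{sec:related} discusses earlier work further.

In both~\cite{wu} and~\cite{cnw}, the dimension $n$ is multiplied by $1/\eps^2$ no matter how fast the singular values decay. We show that the problem really has two separate costs, which add. Suppose that $\sigma_i(A)\le a_i\|A\|$ and $\sigma_i(B)\le a_i\|B\|$ for all $i$, and define the \emph{stable rank}, \emph{effective dimension} and \emph{nuclear rank} of the sequence $a$ by
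\begin{equation}\label{params}
\tilde r=\sum_i a_i^2,\qquad \kappa=\sum_i\min\{1,a_i^2/\eps^2\},\qquad \nu=\sum_i a_i .
\end{equation}
Finding the relevant directions in $\R^n$ costs $n\kappa$. Estimating the product along those directions costs $\nu^2/\eps^2$.

{\bf Contributions:}
\begin{itemize}
\item We give a one-pass algorithm, \algo (Multilevel Matrix Product PCA), whose sketch has size $O(n\kappa+\nu^2/\eps^2)$ (Theorem~\ref{main}). This is always $O(n\tilde r/\eps^2)$, and it can be smaller by a factor of order $1/\eps^2$. The size does not depend on $r$, which may be chosen after the pass.

\item We prove that every linear sketch needs size $\Omega(n\kappa+\nu^2/\eps^2)$, for \emph{every} sequence $a$ and already for $r=1$ (Theorem~\ref{lower}). A second lower bound, in bits, covers all one-pass algorithms (Theorem~\ref{bits}).

\item The main algorithmic idea is to telescope the product over low rank approximations of doubling rank. Each correction is estimated from its own two-sided sketch, which is tall when the rank is low and short when the rank is high. We show that the spectral errors of the levels add in squares, which is what removes all logarithmic factors.

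\item If only upper bounds on $\kappa$ and $\nu$ are known, the second term grows by a factor $O(\log(2/\eps))$. A sparse version loses polylogarithmic factors, stores its own random bits, and spends $\widetilde O(1/\eps)$ time per entry (Theorem~\ref{variants}).
\end{itemize}

\section{Problem setting and algorithms}\label{algorithms}
The input is a stream of additive updates to the entries of $A,B\in\R^{d\times n}$. Matrices of different widths can be padded with zero columns. A \emph{linear sketch of size $s$} is a random linear map from pairs $(A,B)$ to $\R^s$, drawn independently of the input, together with a decoder that sees the map and its value. Such a sketch can be maintained in one pass. Its size does not include the description of the map; Theorem~\ref{variants}(b) accounts for that too.

{\bf Notations.}
We write $\|X\|$, $\|X\|_F$, $\sigma_i(X)$ and $X^+$ for the spectral norm, Frobenius norm, singular values and pseudoinverse. Put $M=A^TB$ and $\sigma_i^*=\sigma_i(M)$. The subscript $r$ in $M_r$ and $\Mh_r$ denotes a rank-$r$ truncated singular value decomposition (SVD). A \emph{Gaussian map} with $m$ rows has i.i.d.\ $\mathcal N(0,1/m)$ entries. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

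A \emph{profile} is a sequence $1=a_1\ge\dots\ge a_n\ge0$, extended by $a_i=0$ for $i>n$. A matrix $X$ \emph{obeys} $a$ if $\sigma_i(X)\le a_i\|X\|$ for all $i$. Every nonzero pair obeys the profile $a_i=\max\{\sigma_i(A)/\|A\|,\sigma_i(B)/\|B\|\}$, for which $\tilde r$ is within a factor two of the maximum stable rank used in~\cite{wu}. For $0<\eps\le1$, the quantities in~\eqref{params} satisfy
\begin{equation}\label{relations}
1\le \tilde r\le\min\{\nu,\kappa\},\qquad \kappa\le\min\{n,\ \nu/\eps,\ \tilde r/\eps^2\},\qquad \nu^2\le n\tilde r .
\end{equation}
We measure the tail of the profile beyond position $k$ by
\[
\omega(k)=\Big(a_{k+1}^2+\frac1k\sum_{i>k}a_i^2\Big)^{1/2}.
\]

\subsection{\algo}
The algorithm has levels $j=0,\dots,J$. Its parameters are a base rank $k_0$, the last level $J$, and heights $m_0,\dots,m_J$. With $C_1$ the constant of Lemma~\ref{gauss}, we put
\[
k_j=2^jk_0,\qquad \ell_j=C_1k_j,\qquad K=C_1\ell_J,\qquad \omega_j=\omega(k_j),\qquad \omega_{-1}=1 .
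\]

\begin{algorithm}[ht]
\caption{\algo: Multilevel Matrix Product PCA}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $A,B\in\R^{d\times n}$, rank $r$, parameters $k_0,J,m_0,\dots,m_J$
\STATE Draw independent Gaussian maps $\Psi\in\R^{K\times d}$, $\Omega_j^T\in\R^{\ell_j\times n}$ and $\Pi_j\in\R^{m_j\times d}$, for $0\le j\le J$.
\STATE In one pass compute $\Psi A$, all $\Pi_jA\Omega_j$, and all $\Pi_jA\Omega_{j-1}$ with $j\ge1$. Do the same for $B$.
\STATE Form the estimate $\Mh$ of Eq.~\eqref{estimator} in factored form.
\STATE {\bfseries Output:} the factors of $\Mh_r$ (Appendix~\ref{appFactor}).
\end{algorithmic}
\end{algorithm}

{\bf Step 1: Compute a range sketch and core sketches in one pass.}
The range sketches $\Psi A$ and $\Psi B$ are the only stored matrices with $n$ columns. They have about $\kappa$ rows, and $\Psi$ only needs to preserve lengths up to a constant factor. The accuracy comes from the cores, such as $\Pi_jA\Omega_j$, which are compressed on both sides.

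{\bf Step 2: Estimate $A^TB$ by a telescoping sum.}
Define
\begin{equation}\label{nystrom}
A^{(j)}=A\Omega_j(\Psi A\Omega_j)^+\Psi A,\qquad A^{(-1)}=0,
\end{equation}
and define $B^{(j)}$ in the same way. This is the generalized Nystr\"om approximation~\cite{cw,tyuc17,nak}, and it has rank at most $\ell_j$. We cannot form it, because $A\Omega_j$ has $d$ rows and is not stored. However, the sketches do determine $\Pi_jA^{(j)}$ and $\Pi_jA^{(j-1)}$. Our estimate is
\begin{equation}\label{estimator}
\Mh=\sum_{j=0}^J\Big[(\Pi_jA^{(j)})^T\Pi_jB^{(j)}-(\Pi_jA^{(j-1)})^T\Pi_jB^{(j-1)}\Big].
\end{equation}
Its expectation over the $\Pi_j$ is $(A^{(J)})^TB^{(J)}$, which is close to $M$.

The intuition is that of multilevel Monte Carlo~\cite{heinrich,giles}. Take $\|A\|=\|B\|=1$. Both terms at level $j$ use the same $\Pi_j$, and the matrices in them differ by $O(\omega_{j-1})$. Most of the noise therefore cancels, and the squared error of the level is about $k_j\omega_{j-1}^2/m_j$. The level occupies about $k_jm_j$ numbers. The best tradeoff takes $m_j$ proportional to $\omega_{j-1}$, and costs $(\sum_jk_j\omega_{j-1})^2/\eps^2$ in total. The sum in this expression is $O(k_0+\nu)$.

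{\bf Step 3: Truncate.}
The matrix $\Mh$ has the form $(\Psi A)^TH\,\Psi B$ with $H$ of size $K\times K$. Its SVD can therefore be computed without forming the $n\times n$ product.

\section{Analysis}\label{sec:analysis}
Our main theorem gives the parameters, the sketch size and the error. Let $C_2=300^2$, and let $C_3$ be a sufficiently large absolute constant.

\begin{theorem}\label{main}
Let $A,B\in\R^{d\times n}$ obey a profile $a$. Let $0<\eps\le1$, $0<\gamma<1$ and $\tau=\log(20/\gamma)$. Run \algo with
\begin{equation}\label{levels}
k_0=\lceil\min\{\nu,\kappa\}+\tau\rceil,\qquad J=\min\{j\ge0:k_j\ge C_2\kappa\},
\end{equation}
\begin{equation}\label{heights}
m_j=4\ell_j+\lceil C_3k_0\,\omega_{j-1}/\eps^2\rceil .
\end{equation}
The sketch has size
\begin{equation}\label{size}
O\Big(n(\kappa+\tau)+\frac{(\nu+\tau)^2}{\eps^2}\Big).
\end{equation}
With probability at least $1-\gamma$ we have $\|M-\Mh\|\le\frac\eps4\|A\|\|B\|$ and, for all $r\ge1$ simultaneously,
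\begin{align}
\|M-\Mh_r\|&\le\sigma^*_{r+1}+\eps\|A\|\|B\|,\label{err1}\\
\|M_r-\Mh_r\|&\le\min\Big\{2\sigma^*_{r+1}+\eps\|A\|\|B\|,\ \ \frac{\sigma_r^*}{\sigma_r^*-\sigma_{r+1}^*}\,\eps\|A\|\|B\|\Big\}.\label{err2}
\end{align}
The second entry of the minimum is omitted if $\sigma_r^*=\sigma_{r+1}^*$.
\end{theorem}

The heights in~\eqref{heights} use the whole profile. The next result needs only two numbers. Here $\widetilde O$ hides powers of $\log(2nd/(\eps\gamma))$.

\begin{theorem}\label{variants}
Suppose that, instead of $a$, we are given only numbers $\bar\kappa\ge\kappa$ and $\bar\nu\ge\nu$. The error guarantees of Theorem~\ref{main} can be achieved
\begin{itemize}
\item[(a)] by a linear sketch of size $O\big(n(\bar\kappa+\tau)+\log(2/\eps)\,(\bar\nu+\tau)^2/\eps^2\big)$;
\item[(b)] by a one-pass algorithm that uses $\widetilde O(n\bar\kappa+\bar\nu^2/\eps^2)$ words, including its random bits and the workspace for decoding, and $\widetilde O(1/\eps)$ time per update.
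\end{itemize}
\end{theorem}

For constant $\gamma$, the size~\eqref{size} cannot be improved for any profile.

\begin{theorem}\label{lower}
Let $a$ be any profile, $n\ge2$, $r\ge1$, $0<\eps\le1/19200$ and $d\ge\max\{n,\tilde r/\eps^2\}$. Suppose that a linear sketch of size $s$, on every pair $A,B\in\R^{d\times n}$ obeying $a$, returns with probability at least $2/3$ a matrix $Z$ such that
\begin{equation}\label{goal}
\|A^TB-Z\|\le\sigma^*_{r+1}+\eps\|A\|\|B\| .
\end{equation}
Then $s=\Omega(n\kappa+\nu^2/\eps^2)$, with an absolute implied constant.
\end{theorem}

Some condition on $d$ is needed, since storing the input takes only $2dn$ numbers. The column norms kept by \prevalgo are not linear in the input, so we also record a bound that allows any side information.

\begin{theorem}\label{bits}
There is an absolute constant $C_4$ with the following property. Let $d\ge\max\{n,\tilde r/\eps^2\}$, and let $k\ge1$ satisfy $a_{k+1}\ge C_4\eps$. Any one-pass algorithm that achieves~\eqref{goal} with probability at least $2/3$ on all pairs obeying $a$ uses $\Omega(nk+k^2a_{k+1}^2/\eps^2)$ bits. This holds even if each entry is updated at most once.
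\end{theorem}

{\bf Remark 1.}
Theorem~3.1 of~\cite{wu} has error $\eta\|M-M_r\|_F+\zeta+\eta\sigma_r^*$, where $\zeta$ depends on the number of iterations. With $\rho=\sigma_1^*/\sigma_r^*$, it requires the number of rows of $\Pi$ to be at least of order
\[
\frac{\|A\|^2\|B\|^2\rho^2r^3}{\|M\|_F^2}\cdot\frac{\tilde r+\log(n/\gamma)}{\eta^2}
=\frac{r^2(\tilde r+\log(n/\gamma))}{\eps^2},
\qquad\text{where }\ \eps:=\frac{\eta\|M\|_F}{\sqrt r\,\rho\,\|A\|\|B\|}.
\]
Since $\|M\|_F\le\|M-M_r\|_F+\sqrt r\rho\,\sigma_r^*$, we have $\eps\|A\|\|B\|\le\eta\|M-M_r\|_F+\eta\sigma_r^*$. Thus Theorem~\ref{main}, applied with $\min\{1,\eps\}$, has the same additive error with $\zeta=0$, and it needs neither samples nor iterations. For $\eps\le1$ and constant $\gamma$, the three sketch sizes are
\[
\underbrace{nr^2(\tilde r+\log n)/\eps^2}_{\text{Wu et al.}}\qquad
\underbrace{n\tilde r/\eps^2}_{\text{Cohen et al.}}\qquad
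\underbrace{n\kappa+\nu^2/\eps^2}_{\text{Theorem~\ref{main}}}.
\]
By~\eqref{relations}, the size~\eqref{size} is at most a constant times the bound $n(\tilde r+\tau)/\eps^2$ of~\cite{cnw} for every $\gamma\ge e^{-n}$.

{\bf Remark 2.}
The error in~\cite{wu} is stated as a distance to $M_r$, with no gap assumption. Eq.~\eqref{err2} has that form, up to a factor two, when $\sigma_{r+1}^*\le\sigma_r^*/2$. Without a gap, a term of order $\sigma^*_{r+1}$ is unavoidable. For $A=B=I_2$, both $e_1e_1^T$ and $e_2e_2^T$ are valid choices of $M_1$, and they are at distance one. The term $2\sigma_{r+1}^*$ also appears in the first case of the proof in~\cite[Appendix~C.2]{wu}.

{\bf Remark 3.}
Fix $\gamma$ and take $\bar\kappa=s/n$ and $\bar\nu=\eps\sqrt s$ in Theorem~\ref{variants}(a). One sketch of size $O(s\log(2/\eps))$ then serves all profiles with $n\kappa+\nu^2/\eps^2\le s$. So knowing the spectrum in advance saves at most a factor $O(\log(2/\eps))$.

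{\bf Remark 4.}
The proofs are in Appendix~\ref{proofs}. For the upper bounds we control the approximation at each level and then the total noise of the cores. Both terms of Theorem~\ref{lower} come from one lemma about a signal hidden in a random row of a Gaussian matrix.

{\bf Computation Complexity.}
With Gaussian maps, an update takes $O(K+\sum_jm_j\ell_j)$ operations. With the sparse maps of Theorem~\ref{variants}(b), a pass over the nonzero entries takes $\widetilde O((\mathrm{nnz}(A)+\mathrm{nnz}(B))/\eps)$ operations. In the analysis of \prevalgo, each entry costs the number of rows displayed in Remark~1. Steps 2 and 3 take $O(Ks)$ operations for a Gaussian sketch of size $s$, and $\widetilde O(Ks)$ for a sparse one. We count exact arithmetic operations and treat the SVD as a cubic-time primitive.

\section{Examples}\label{examples}
Table~\ref{tab} evaluates the bounds for some common profiles. These are consequences of the theorems; we report no experiments.

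\begin{table}[ht]
\caption{Sketch size up to constants, for constant $\gamma$, small $\eps$ and fixed $\alpha$. In the last four rows, $n$ is large enough that $a_n\le\eps$.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Profile & Previous best~\cite{cnw} & Optimal size (Theorems~\ref{main} and~\ref{lower})\\
\midrule
$a_1=\dots=a_k=1$, $a_{k+1}=0$ & $nk/\eps^2$ & $nk+k^2/\eps^2$\\
$a_i=2^{1-i}$ & $n/\eps^2$ & $n\log(1/\eps)+1/\eps^2$\\
$a_i=i^{-\alpha}$, $\alpha>1$ & $n/\eps^2$ & $n/\eps^{1/\alpha}+1/\eps^2$\\
$a_i=1/i$ & $n/\eps^2$ & $n/\eps+\log^2(1/\eps)/\eps^2$\\
$a_i=i^{-\alpha}$, $1/2<\alpha<1$ & $n/\eps^2$ & $n/\eps^{1/\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Comparison with a single core.}
The decay $1/i$ is the one used to generate the synthetic data in~\cite{wu}, and it shows why several levels are useful. One core of width $\kappa$ and height $\tilde r/\eps^2$ would have about $1/\eps^3$ entries. For $n\approx1/\eps$ this is no better than~\cite{cnw}, while the multilevel sketch has size $O(\log^2(1/\eps)/\eps^2)$.

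{\bf Comparison with the bound in bits.}
Apply Theorem~\ref{bits} with the smallest and the largest admissible index. For the first row with $k\ge2$, and for all the other rows, the resulting number of bits matches the last column, except for the factor $\log^2(1/\eps)$ in the fourth row. On these profiles, a nonlinear algorithm can save at most that factor and the word length.

\section{Conclusion}
For tall matrices and constant failure probability, single pass PCA of a matrix product has linear sketching complexity $\Theta(n\kappa+\nu^2/\eps^2)$ for every singular value profile. We leave two questions open. One is whether the factor $\log(2/\eps)$ is necessary when the profile is unknown. The other is whether the full bound of Theorem~\ref{lower} holds in bits for all one-pass algorithms.

\appendix
\section{Computing the factored output}\label{appFactor}
Put $Y_A=\Psi A$ and $W_i^A=(Y_A\Omega_i)^+$, and likewise for $B$. For $i\in\{j-1,j\}$ define
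\[
H_{j,i}=(W_i^A)^T\big[(\Pi_jA\Omega_i)^T(\Pi_jB\Omega_i)\big]W_i^B,\qquad H_{0,-1}=0 .
\]
Then $\Mh=Y_A^THY_B$ with $H=\sum_j(H_{j,j}-H_{j,j-1})$. Take thin QR factorizations $Y_A^T=Q_AR_A$ and $Y_B^T=Q_BR_B$. The SVD of $R_AHR_B^T$ gives that of $\Mh$.

The widths $\ell_j$ grow geometrically, so the total cost is $O(nK^2+K^3+\sum_jm_j\ell_j^2)$. The sketch size satisfies $s\ge nK$ and $s\ge m_J\ell_J=\Omega(K^2)$. Hence the cost is $O(Ks)$ and the workspace is $O(s)$. For the sparse maps the same bounds hold up to polylogarithmic factors.

\section{Technical Lemmas}\label{technical}
We begin with standard facts, for which see~\cite[Chapters 2, 4 and 7]{ver}. The subexponential norm is denoted by $\|\cdot\|_{\psi_1}$.

\begin{lemma}\label{standard}
\begin{itemize}
\item[(i)] If $g$ is a standard Gaussian vector, then $\|\langle g,u\rangle\langle g,v\rangle-\langle u,v\rangle\|_{\psi_1}\le C\|u\|\|v\|$.
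\item[(ii)] (Bernstein's inequality.) Let $X_i$ be independent and centered, with $\|X_i\|_{\psi_1}\le b_i$. With probability at least $1-2e^{-t}$, we have $|\sum_iX_i|\le C\big((t\sum_ib_i^2)^{1/2}+t\max_ib_i\big)$.
\item[(iii)] The unit sphere of an $h$-dimensional space has a $1/4$-net with at most $9^h$ points. For an operator $T$ on that space, $\|T\|\le2\max|x^TTy|$, where $x$ and $y$ range over the net.
\item[(iv)] With probability at least $0.99$, a $p\times q$ standard Gaussian matrix has norm at most $6\sqrt{\max\{p,q\}}$. The same holds for a matrix of independent random signs, with an absolute constant $C_0$ in place of $6$.
\end{itemize}
\end{lemma}

Following~\cite{cnw}, we use the norm $\|X\|_{(k)}=(\|X\|^2+\|X\|_F^2/k)^{1/2}$. It is nonincreasing in $k$, and it does not grow when $X$ is multiplied by an orthogonal projector. It is at most $\sqrt2\|X\|$ when $X$ has rank at most $k$.

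\begin{definition}
A random matrix $S$ is \emph{$(k,\delta)$-AMM} (for approximate matrix multiplication) if, for all fixed $X,Y$ of rank at most $n$, with probability at least $1-\delta$,
\[
\|X^TS^TSY-X^TY\|\le\tfrac14\|X\|_{(k)}\|Y\|_{(k)} .
\]
\end{definition}

A $(k,\delta)$-AMM matrix is also $(k',\delta')$-AMM whenever $k'\le k$ and $\delta'\ge\delta$.

\begin{lemma}[{\cite[Theorem~1, applied to subgaussian maps]{cnw}}]\label{gauss}
There is an absolute integer $C_1\ge1$ such that, for every integer $k\ge1$, a Gaussian map with $C_1k$ rows is $(k,e^{-k})$-AMM.
\end{lemma}

We say that $S$ has \emph{distortion $\alpha$} on a subspace with orthonormal basis $U$ if $\|U^TS^TSU-I\|\le\alpha$.

\begin{lemma}[{\cite[Theorem~9]{nn}}]\label{sparse}
Let $0<\alpha,\delta\le1/2$. There is a random sparse matrix that has distortion $\alpha$ on any fixed subspace of dimension at most $k$, with probability at least $1-\delta$, provided that it has at least $Ck\log^8(k/\delta)/\alpha^2$ rows. It has $\Theta(\log^3(k/\delta)/\alpha)$ nonzero entries per column, all of equal magnitude. Their positions and signs are given by $O(\log(k/\delta))$-wise independent hash functions.
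\end{lemma}

The next lemma is the blocking argument of~\cite{cnw}, combined with a union bound.

\begin{lemma}\label{blocks}
If $S$ has distortion $1/4$ on any fixed subspace of dimension at most $2k$ with probability at least $1-\delta/n^2$, then $S$ is $(k,\delta)$-AMM.
\end{lemma}
\begin{proof}
Split the SVD of $X$ into at most $n$ blocks $X_b$ of $k$ consecutive singular triples. Since $\|X_{b+1}\|^2\le\|X_b\|_F^2/k$, we have $\sum_b\|X_b\|^2\le\|X\|_{(k)}^2$. The blocks have orthogonal row spaces, so Cauchy--Schwarz gives $\sum_b\|X_bx\|\le\|X\|_{(k)}$ for unit $x$. Split $Y$ in the same way. With probability at least $1-\delta$, $S$ has distortion $1/4$ on the joint column space of each pair $X_b,Y_{b'}$. Then $|x^TX^T(S^TS-I)Yy|\le\frac14\sum_{b,b'}\|X_bx\|\|Y_{b'}y\|$, which proves the claim.
\end{proof}

We now relate the levels to $\kappa$ and $\nu$. Part (ii) is a dyadic form of Stechkin's inequality.

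\begin{lemma}\label{tails}
Let $\nu\le\bar\nu$ and $\kappa\le\bar\kappa\le\min\{n,\bar\nu/\eps\}$. Define $k_0$ and $J$ by~\eqref{levels} with $\bar\nu,\bar\kappa$ in place of $\nu,\kappa$. Then
\begin{itemize}
\item[(i)] $1=\omega_{-1}\ge\omega_0\ge\dots\ge\omega_J$, and $\omega_J\le\sqrt2\,\eps/300$;
\item[(ii)] $\sum_{j=0}^Jk_j\omega_{j-1}\le4C_2k_0$;
\item[(iii)] $k_J=O(\bar\kappa+\tau)$ and $2^J\le2C_2/\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Minimality of $J$ gives $k_J\le\max\{k_0,2C_2\bar\kappa\}$. Also $\eps\bar\kappa\le k_0\le\bar\kappa+\tau+1$. This proves (iii).

The function $\omega$ is nonincreasing. Since $ka_{k+1}^2\le\sum_{i\le k}a_i^2$, we have $\omega(k)^2\le\tilde r/k$, and $k_0\ge\tilde r$ by~\eqref{relations}. Hence $\omega_0\le1$. Next put $\eps'=\eps/300$, so that $\sum_i\min\{1,a_i^2/\eps'^2\}\le C_2\kappa\le k_J$. This forces $a_{k_J+1}<\eps'$, and therefore also $\sum_{i>k_J}a_i^2\le k_J\eps'^2$. This proves (i).

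For (ii), extend $k_l=2^lk_0$ to all $l\ge0$ and put $b_l=k_la_{k_l}$. Then $b_0\le\sum_{i\le k_0}a_i$, and $b_l\le2\sum_{k_{l-1}<i\le k_l}a_i$ for $l\ge1$. Hence $\sum_lb_l\le2\nu$. From $\sum_{i>k_j}a_i^2\le\sum_{l\ge j}k_la_{k_l}^2$ we get
\[
k_j\omega_j\le b_j+\sum_{l\ge j}2^{(j-l)/2}b_l,
\qquad\text{so}\qquad
\sum_{j\ge0}k_j\omega_j\le\Big(1+\frac1{1-2^{-1/2}}\Big)2\nu\le9\nu .
\]
The sum in (ii) is therefore at most $k_0+18\nu$. If $\bar\nu\le\bar\kappa$, this is at most $19k_0$. Otherwise $k_0\ge\bar\kappa$, and by (i) the sum is at most $2k_J\le4C_2k_0$.
\end{proof}

The last lemma is a routine perturbation bound for the truncation step.

\begin{lemma}\label{truncate}
If $\|M-\Mh\|\le\beta$, then $\|M-\Mh_r\|\le\sigma_{r+1}^*+2\beta$ and $\|M_r-\Mh_r\|\le2\sigma^*_{r+1}+2\beta$. If also $g=\sigma_r^*-\sigma_{r+1}^*>0$, then $\|M_r-\Mh_r\|\le4\beta\sigma_r^*/g$.
\end{lemma}
\begin{proof}
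Weyl's inequality gives $\|\Mh-\Mh_r\|\le\sigma_{r+1}^*+\beta$, and the first two claims follow. The second claim implies the third when $\beta\ge g/2$, so assume $\beta<g/2$.

Let $P,Q$ project onto the top $r$ left and right singular spaces of $M$. Define $\widehat P,\widehat Q$ likewise for $\Mh$, and let $\perp$ mark complementary projectors. Wedin's theorem~\cite{wedin} bounds both $\|P\widehat P_\perp\|=\|P_\perp\widehat P\|$ and $\|Q_\perp\widehat Q\|$ by $\beta/(\sigma_r(\Mh)-\sigma^*_{r+1})\le2\beta/g$. We have
\[
M_r-\Mh_r=(M-\Mh)-P_\perp(M-\Mh)\widehat Q_\perp-P_\perp M\widehat Q+P\Mh\widehat Q_\perp .
\]
Since $P_\perp M=(M-M_r)Q_\perp$ and $\Mh\widehat Q_\perp=\widehat P_\perp(\Mh-\Mh_r)$, the norm is at most
\[
2\beta+(2\sigma_{r+1}^*+\beta)\frac{2\beta}g\le3\beta+\frac{4\beta\sigma_{r+1}^*}g\le\frac{4\beta\sigma_r^*}g.\qedhere
\]
\end{proof}

\section{Proofs}\label{proofs}
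\subsection{Proof overview}
Multiplying $A$ or $B$ by a scalar multiplies $\Mh$ by the same scalar. In the upper bounds we may therefore assume $\|A\|=\|B\|=1$.

The first step bounds the error of each approximation~\eqref{nystrom}. Estimates of this kind are known~\cite{cw,hmt,cnw}. We prove a version that covers Gaussian and sparse maps at once.

\begin{lemma}[One level]\label{one}
Let $A$ obey $a$, with $\|A\|=1$, and let $\ell\ge k$. Let $\Omega^T\in\R^{\ell\times n}$ be $(k,\delta)$-AMM, and let $\Psi$ be independent of $\Omega$ and $(\ell,\delta)$-AMM. With probability at least $1-4\delta$,
\[
\|A-A\Omega(\Psi A\Omega)^+\Psi A\|\le4\,\omega(k).
\]
\end{lemma}

Call $(\Psi,\Omega_0,\dots,\Omega_J)$ \emph{good} if $\|A-A^{(j)}\|\le4\omega_j$ and $\|B-B^{(j)}\|\le4\omega_j$ for $0\le j\le J$. Put $D^{(j)}=A^{(j)}-A^{(j-1)}$ and $E^{(j)}=B^{(j)}-B^{(j-1)}$. For a good choice, Lemma~\ref{tails}(i) gives, for $0\le j\le J$,
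\begin{equation}\label{increments}
\|A^{(j)}\|,\ \|B^{(j)}\|\le5,\qquad \|D^{(j)}\|,\ \|E^{(j)}\|\le8\omega_{j-1},
\end{equation}
and also
\begin{equation}\label{bias}
\|M-(A^{(J)})^TB^{(J)}\|\le\|B-B^{(J)}\|+\|A-A^{(J)}\|\|B^{(J)}\|\le24\omega_J\le\eps/8 .
\end{equation}
Subtracting the telescoping sum of exact products from~\eqref{estimator}, we get
\begin{equation}\label{noise}
\begin{gathered}
\Mh-(A^{(J)})^TB^{(J)}=\sum_{j=0}^JZ_j,\\
Z_j=(D^{(j)})^T(\Pi_j^T\Pi_j-I)B^{(j)}+(A^{(j-1)})^T(\Pi_j^T\Pi_j-I)E^{(j)} .
\end{gathered}
\end{equation}

The second step bounds this sum. The triangle inequality would lose a factor depending on $J$, and matrix Bernstein would lose a logarithm of the dimension. We avoid both losses by using the geometric growth of the ranks.

\begin{lemma}[Sum over levels]\label{sum}
Fix a good choice of $\Psi$ and the $\Omega_j$. Let the $\Pi_j$ be independent Gaussian maps with $m_j\ge4\ell_j$ rows, where $\ell_j=C_1k_j$. With probability at least $1-4e^{-k_0}$,
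\[
\Big\|\sum_{j=0}^JZ_j\Big\|^2\le C\sum_{j=0}^J\frac{k_j\,\omega_{j-1}^2}{m_j}.
\]
\end{lemma}

The lower bound for linear sketches rests on the following statement. It says that a small sketch cannot recover a signal from a noisy row whose index is revealed only afterwards.

\begin{lemma}[Hidden row]\label{hidden}
Let $\pi\in\R^p$ be a probability vector with positive entries, let $c\in\R^q$ have positive entries, and let $\Delta>0$. Draw independently a $p\times q$ standard Gaussian matrix $G$, an index $u\sim\pi$, and coordinates $\theta_i\sim\mathcal N(0,\Delta^2c_i/\|c\|_1)$ for $i\le q$. Put
\[
X=N+e_u\theta^T,\qquad N=\diag(\pi)^{1/2}\,G\,\diag(c).
\]
Let $L$ be a fixed linear map to $\R^s$, where $s\le\|c\|_1^2/(100\Delta^2)$. Then every estimator $\widehat\theta$ based on $(L(X),u)$ satisfies $\Pr[\|\widehat\theta-\theta\|\le\Delta/10]<0.3$.
\end{lemma}

\subsection{Proof of Lemma~\ref{one}}
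We use the following observation twice. Let $U$ have at most $h$ orthonormal columns, let $R$ satisfy $U^TR=0$, and let both have rank at most $n$. If $S$ is $(h,\delta)$-AMM, then with probability at least $1-2\delta$,
\begin{equation}\label{regress}
SU\text{ has full column rank}\qquad\text{and}\qquad\|(SU)^+SR\|\le\|R\|_{(h)}/\sqrt2 .
\end{equation}
Indeed, the AMM property gives $\|U^TS^TSU-I\|\le1/2$ and $\|U^TS^TSR\|\le\frac{\sqrt2}4\|R\|_{(h)}$, while $(SU)^+SR=(U^TS^TSU)^{-1}U^TS^TSR$.

Let $V$ contain the top $\min\{k,n\}$ right singular vectors of $A$, and put $T=A-AVV^T$. Then $TV=0$ and $\|T\|_{(k)}\le\omega(k)$. Apply~\eqref{regress} to $(S,U,R)=(\Omega^T,V,T^T)$ with $h=k$. The matrix $F=T\Omega(V^T\Omega)^+V^T$ then has rank at most $k$ and norm at most $\omega(k)/\sqrt2$, so $\|F\|_{(k)}\le\omega(k)$. Since $V^T\Omega$ has full row rank,
\[
A-A\Omega(V^T\Omega)^+V^T=T-F .
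\]
Let $Q$ be an orthonormal basis for the column space of $A\Omega$, and put $R=(I-QQ^T)A$. The last display shows that $R=(I-QQ^T)(T-F)$. Hence $\|R\|_{(k)}\le2\omega(k)$. If $A\Omega=0$, this already proves the lemma.

Otherwise, condition on $\Omega$ and apply~\eqref{regress} to $(\Psi,Q,R)$ with $h=\ell$. Write $A\Omega=QW$, where $W$ has full row rank. Since $\Psi Q$ has full column rank, $(\Psi QW)^+=W^+(\Psi Q)^+$. Therefore
\[
A-A\Omega(\Psi A\Omega)^+\Psi A=A-Q(\Psi Q)^+\Psi A=R-Q(\Psi Q)^+\Psi R .
\]
Its norm is at most $(1+1/\sqrt2)\|R\|_{(k)}\le4\omega(k)$. \qed

\subsection{Proof of Lemma~\ref{sum}}
Let $\mathcal V_i\subseteq\R^n$ be the span of the rows of all $A^{(j)}$ and $B^{(j)}$ with $j\le i$. These spaces are nested and do not depend on the $\Pi_j$. Their dimensions satisfy $\dim\mathcal V_i\le2\sum_{j\le i}\ell_j\le h_i$, where $h_i=4\ell_i$. Let $P_i$ project onto $\mathcal V_i$, and let $P_{-1}=0$. Note that $Z_j=P_jZ_jP_j$. Put
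\[
Z=\sum_{j=0}^JZ_j,\qquad T_i=P_i\Big(\sum_{j=i}^JZ_j\Big)P_i .
\]

{\bf Reducing to the matrices $T_i$.}
Telescoping $P_iZP_i$ over $i$ gives
\[
Z=\sum_{i=0}^J(P_i-P_{i-1})ZP_i+\sum_{i=0}^JP_{i-1}Z(P_i-P_{i-1}).
\]
The projector $P_i-P_{i-1}$ annihilates $Z_j$ from either side when $j<i$. So we may replace $Z$ by $T_i$ in the $i$-th term of each sum. The terms of the first sum have mutually orthogonal column spaces, and those of the second have mutually orthogonal row spaces. It follows that
\begin{equation}\label{squares}
\|Z\|\le2\Big(\sum_{i=0}^J\|T_i\|^2\Big)^{1/2}.
\end{equation}

{\bf Bounding $T_i$.}
Fix unit vectors $x,y\in\mathcal V_i$. By~\eqref{noise}, $x^TZ_jy$ is a sum of $m_j$ independent centered variables, one for each row of $\Pi_j$. By~\eqref{increments} and Lemma~\ref{standard}(i), each has $\psi_1$ norm at most $C\omega_{j-1}/m_j$. Different levels are independent. Bernstein's inequality with $t=6h_i$ shows that, with probability at least $1-2e^{-6h_i}$,
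\[
|x^TT_iy|\le C\Big(h_i\sum_{j\ge i}\frac{\omega_{j-1}^2}{m_j}\Big)^{1/2}+C\max_{j\ge i}\frac{h_i\,\omega_{j-1}}{m_j}.
\]
For $j\ge i$ we have $m_j\ge h_i$, so the second term is at most the first. Now take a union bound over the at most $81^{h_i}$ pairs from the net of Lemma~\ref{standard}(iii). With probability at least $1-2e^{-h_i}$,
\[
\|T_i\|^2\le Ch_i\sum_{j\ge i}\omega_{j-1}^2/m_j .
\]
The failure probabilities sum to at most $4e^{-k_0}$. Finally, insert these bounds in~\eqref{squares}, exchange the two sums, and use $\sum_{i\le j}h_i\le8C_1k_j$. \qed

\subsection{Proof of Theorems~\ref{main} and~\ref{variants}}
{\bf Theorem~\ref{main}.}
By~\eqref{relations}, Lemma~\ref{tails} applies with $\bar\nu=\nu$ and $\bar\kappa=\kappa$. By Lemma~\ref{gauss}, $\Omega_j^T$ is $(k_j,e^{-k_j})$-AMM and $\Psi$ is $(\ell_j,e^{-k_j})$-AMM for every $j$. Apply Lemma~\ref{one} to $A$ and $B$ at each level. The choice of $\Psi$ and the $\Omega_j$ is then good, except with probability $8\sum_je^{-k_j}\le16e^{-k_0}$.

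By~\eqref{heights} and Lemma~\ref{tails}(ii),
\[
\sum_j\frac{k_j\omega_{j-1}^2}{m_j}\le\frac{\eps^2}{C_3k_0}\sum_jk_j\omega_{j-1}\le\frac{4C_2}{C_3}\eps^2 .
\]
For large enough $C_3$, Lemma~\ref{sum} gives $\|\sum_jZ_j\|\le\eps/8$. Together with~\eqref{bias}, this yields $\|M-\Mh\|\le\eps/4$. The total failure probability is at most $20e^{-k_0}\le\gamma$. Lemma~\ref{truncate} with $\beta=\eps/4$ now gives~\eqref{err1} and~\eqref{err2}.

The number of stored entries is at most
\[
2nK+4\sum_jm_j\ell_j=O\Big(nk_J+k_J^2+\frac{k_0}{\eps^2}\sum_jk_j\omega_{j-1}\Big)=O\Big(nk_J+k_J^2+\frac{k_0^2}{\eps^2}\Big).
\]
Here $k_0=O(\nu+\tau)$ and $k_J=O(\kappa+\tau)$. Since $\kappa\le n$, we also have $k_J^2=O(n\kappa+\tau^2)$. This proves~\eqref{size}. \qed

{\bf Theorem~\ref{variants}(a).}
By~\eqref{relations}, we may replace $\bar\kappa$ by $\min\{\bar\kappa,n,\bar\nu/\eps\}$. Choose $k_0$ and $J$ as in Lemma~\ref{tails}, and put
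\[
m_j=4\ell_j+\big\lceil C_3k_0^2/(k_j\eps^2)\big\rceil .
\]
These parameters do not use the profile. We have
\[
\sum_j\frac{k_j\omega_{j-1}^2}{m_j}\le\frac{\eps^2}{C_3k_0^2}\Big(\sum_jk_j\omega_{j-1}\Big)^2\le\frac{16C_2^2}{C_3}\eps^2,
\]
so the error analysis is unchanged. The size is $O(nk_J+k_J^2+(J+1)k_0^2/\eps^2)$, and $J+1=O(\log(2/\eps))$ by Lemma~\ref{tails}(iii). \qed

{\bf Theorem~\ref{variants}(b).}
Keep $k_0$ and $J$ from part (a), and put $\delta=\gamma/(9(J+1))$. Draw all maps independently from Lemma~\ref{sparse}. By Lemma~\ref{blocks}, we can make $\Omega_j^T$ a $(k_j,\delta)$-AMM matrix with $\ell_j=\lambda k_j$ rows, for one common factor $1\le\lambda=\widetilde O(1)$. In the same way, we make $\Psi$ an $(\ell_J,\delta)$-AMM matrix with $K=\widetilde O(k_J)$ rows. These maps have $\widetilde O(1)$ nonzero entries per column. By Lemma~\ref{one}, they are good except with probability $8(J+1)\delta$.

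Choose $\Pi_j$ for dimension $4\ell_j$, failure probability $\delta$, and distortion
\[
\alpha_j=\frac{2^j\eps}{2560\,C_2},
\]
which is below $1/2$ by Lemma~\ref{tails}(iii). Apply this guarantee to the joint column space of $A^{(j)}$, $A^{(j-1)}$, $B^{(j)}$ and $B^{(j-1)}$. Then~\eqref{increments} and~\eqref{noise} give $\|Z_j\|\le80\alpha_j\omega_{j-1}$. By Lemma~\ref{tails}(ii),
\[
\sum_j\|Z_j\|\le\frac{\eps}{32C_2k_0}\sum_jk_j\omega_{j-1}\le\frac\eps8 .
\]
The total failure probability is at most $9(J+1)\delta=\gamma$, and the error bounds follow as before.

Since $m_j=\widetilde O(k_j/\alpha_j^2)$, each core has $\widetilde O(k_0^2/\eps^2)$ entries. The range sketches have $\widetilde O(n\bar\kappa)$ entries, and the hash functions take $\widetilde O(1)$ words. An update changes $\widetilde O(1)$ entries of a range sketch and $\widetilde O(1/\alpha_j)$ entries at level $j$, which is $\widetilde O(1/\eps)$ in total. Appendix~\ref{appFactor} bounds the workspace for decoding. \qed

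\subsection{Proof of Lemma~\ref{hidden}}
Write $\theta/c$ for the entrywise quotient, and put
\[
X'=\diag(\pi)^{-1/2}X\diag(c)^{-1}=G+\pi_u^{-1/2}e_u(\theta/c)^T .
\]
This change of variables is invertible and does not depend on $u$. We may therefore regard $L$ as a matrix acting on the $pq$ entries of $X'$. Only its row space matters, so we may assume that it has orthonormal rows, at most $s$ of them. Its columns $L_{u,i}$ then satisfy $\sum_{u,i}\|L_{u,i}\|^2\le s$.

Write $\theta_i=\sqrt{v_i}\,\xi_i$, where $v_i=\Delta^2c_i/\|c\|_1$ and $\xi$ is standard Gaussian. Given $u$, the observation is $g+F_u\xi$. Here $g$ is a standard Gaussian vector independent of $\xi$, and the $i$-th column of $F_u$ is $\sqrt{v_i/(\pi_uc_i^2)}\,L_{u,i}$. The conditional law of $\xi$ given the observation is Gaussian, with covariance $(I+F_u^TF_u)^{-1}$. This matrix lies between $I-F_u^TF_u$ and $I$ in the semidefinite order. Since $\sum_iv_i=\Delta^2$, the conditional covariance $\Gamma_u$ of $\theta$ satisfies
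\[
0\le\Delta^2-\tr\Gamma_u\le\sum_i\frac{v_i^2}{\pi_uc_i^2}\|L_{u,i}\|^2=\frac{\Delta^4}{\pi_u\|c\|_1^2}\sum_i\|L_{u,i}\|^2 .
\]
The expectation of the right side over $u\sim\pi$ is at most $\Delta^4s/\|c\|_1^2\le\Delta^2/100$. By Markov's inequality, $\tr\Gamma_u\ge\Delta^2/2$ with probability at least $0.98$.

For a Gaussian vector $z$ with any mean and with covariance $\Gamma\neq0$, and for $x>0$,
\[
\Pr[\|z\|\le x]\le e\,\E e^{-\|z\|^2/x^2}\le e\,\det(I+2\Gamma/x^2)^{-1/2}\le\frac{ex}{\sqrt{2\tr\Gamma}} .
\]
Apply this to $z=\theta-\widehat\theta$, conditionally on $u$ and the observation, with $x=\Delta/10$. The success probability is at most $0.02+e/10<0.3$. \qed

\subsection{Proof of Theorem~\ref{lower}}
Put $\Delta=300\eps\le1/64$. We use three instances of Lemma~\ref{hidden}, each with $p\le d$ and $q\le n$. In each, $X$ is the top left block of $A$, the rest of $A$ depends only on $u$, and $B=e_ue_1^T$. The matrix $B$ has rank one and norm one, so it obeys $a$. The product $A^TB$ has rank at most one, and its first column is the $u$-th row of $A$. Thus an output satisfying~\eqref{goal} determines this row to within $\eps\|A\|$.

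Each instance satisfies $\pi_u\|c\|_2^2\le\eps^2$ for all $u$. By Markov's inequality and Lemma~\ref{standard}(iv), the following three bounds then hold together with probability at least $0.97$:
\begin{equation}\label{events}
\|e_u^TN\|\le10\eps,\qquad \|\theta\|\le10\Delta\le1/4,\qquad \|G\|\le6\sqrt{\max\{p,q\}} .
\end{equation}
We will check that, with probability at least $0.95$, \eqref{events} holds, $A$ obeys $a$, and $\|A\|\le16$.

Granting this, the decoder estimates $\theta$ to within $26\eps<\Delta/10$ with probability at least $0.95\cdot2/3>0.6$. Fix the random bits of the sketch and decoder so that this remains true. Given $u$, the sketch is a fixed linear function of $X$ plus a known vector. Lemma~\ref{hidden} therefore forces
\begin{equation}\label{conclusion}
s>\|c\|_1^2/(100\Delta^2).
\end{equation}

{\bf The term $n\kappa$.}
Let $q=n-1$, and take weights $\eps/6\ge w_1\ge\dots\ge w_p>0$ with $p\le q$. Put
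\[
\pi_u=w_u^2/\|w\|_2^2,\qquad c_i=\|w\|_2/\sqrt q .
\]
Then $\pi_u\|c\|_2^2=w_u^2\le\eps^2$, $N=\diag(w)G/\sqrt q$ and $\|c\|_1^2=q\|w\|_2^2$. Outside $X$, let $A$ have a single nonzero entry, $A(u,n)=1$. Thus $A$ is the zero-padded $N$ plus the rank-one matrix $e_u(\theta^T,1)$. Under~\eqref{events},
\[
1\le\|A\|\le\eps+5/4,\qquad \sigma_{i+1}(A)\le\sigma_i(N)\le6w_i,
\]
where $w_i=0$ for $i>p$.

First take $p=1$ and $w_1=\eps/6$. Then $A$ has one nonzero row, so it obeys $a$, and~\eqref{conclusion} gives $s=\Omega(n)$. Next, if $a_2>0$, take $w_i=\min\{a_{i+1},\eps\}/6$ for all $i$ with $a_{i+1}>0$. Then $\sigma_{i+1}(A)\le a_{i+1}\le a_{i+1}\|A\|$, so $A$ obeys $a$. Since $\|w\|_2^2=(\kappa-1)\eps^2/36$, we get $s=\Omega(n(\kappa-1))$. The two bounds together give $s=\Omega(n\kappa)$.

{\bf The term $\nu^2/\eps^2$.}
Let $q\ge1$ be the number of indices with $a_i\ge64\Delta$. Take $p=d$ and $\pi$ uniform. Put $c_1=1$, and $c_i=a_i/64$ for $2\le i\le q$. Then $\pi_u\|c\|_2^2\le\tilde r/d\le\eps^2$. Let $A$ be zero outside
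\[
X=\big(G/\sqrt d+e_u(\theta/c)^T\big)\diag(c).
\]
Every $c_i$ is at least $\Delta$, so
\[
\E\|\theta/c\|^2=\frac{\Delta^2}{\|c\|_1}\sum_{i\le q}\frac1{c_i}\le1 .
\]
Hence $\|\theta/c\|\le10$ with probability at least $0.99$. By Chebyshev's inequality, the first column of $G$ has norm at least $\sqrt d/2$, except with probability $32/(9d)\le0.01$. These two events and~\eqref{events} hold together with probability at least $0.95$.

In that case the first column of $A$ shows that $\|A\|\ge1/2-1/4=1/4$. The first factor of $X$ has norm at most $16$, so $\sigma_i(A)\le16c_i$ for $i\le q$. It follows that $\|A\|\le16$, and that $\sigma_i(A)\le a_i/4\le a_i\|A\|$ for $2\le i\le q$. The remaining singular values vanish, so $A$ obeys $a$. Now~\eqref{conclusion} gives $s=\Omega\big((\sum_{i\le q}a_i)^2/\eps^2\big)$.

The other indices have $a_i<19200\,\eps$, so Cauchy--Schwarz gives
\[
\frac1{\eps^2}\Big(\sum_{i>q}a_i\Big)^2\le\frac n{\eps^2}\sum_{i>q}a_i^2\le19200^2\,n\kappa=O(s).
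\]
Hence $\nu^2/\eps^2=O(s)$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{bits}}
This is an indexing argument in the style of~\cite{cw}. Put $C_4=20C_0$, and note that $k\le n-1$. Take
\[
(p,q)=(k,\ n-1)\qquad\text{or}\qquad(p,q)=\big(\lfloor ka_{k+1}^2/(C_4\eps)^2\rfloor,\ k\big).
\]
In both cases $p\le d$, $q\le n-1$ and $\min\{p,q\}=k$.

Let $X$ be a uniformly random $p\times q$ sign matrix. The stream begins with the entries of $A'=20\eps X/\sqrt q$, placed in the top left corner of $A$. It ends with the entries $A(u,n)=1$ and $B(u,1)=1$, for a uniformly random $u\le p$. The matrix $A'$ has rank at most $k$. By Lemma~\ref{standard}(iv), $\|A'\|\le a_{k+1}$ with probability at least $0.99$. In that case $1\le\|A\|\le2$ and $\sigma_{i+1}(A)\le\sigma_i(A')\le a_{i+1}$ for all $i$. So both matrices obey $a$.

A successful output gives the $u$-th row of $A'$ to within $2\eps$. Each coordinate with the wrong sign contributes at least $400\eps^2/q$ to the squared error, so at most $q/100$ signs are wrong. Let $W$ be the memory state after the first part of the stream. From $W$ and the random bits, we can thus predict a uniformly random entry of $X$ with probability at least $0.99\cdot\frac23\cdot0.99>0.65$.

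The entries of $X$ are independent. Let $H_2$ be the binary entropy function. Conditioning on the random bits, and using Fano's inequality and the concavity of $H_2$, we obtain
\[
I(X;W)\ge\sum_{u,i}I(X_{ui};W)\ge pq\,\big(1-H_2(0.35)\big).
\]
So $W$ has $\Omega(pq)$ bits. The two choices of $(p,q)$ give the two terms. \qed

\section{Related work}\label{sec:related}
{\bf Approximate matrix multiplication:}

Sarl\'os~\cite{sarlos} analyzed products of random projections, and Clarkson and Woodruff~\cite{cw} settled the worst-case streaming complexity for Frobenius error. For spectral error, Magen and Zouzias~\cite{mz} bounded the number of rows of $\Pi$ in terms of the stable rank, and Cohen et al.~\cite{cnw} found the optimal dependence. The nuclear rank was used by Kyrillidis et al.~\cite{kvz}, whose sketch has size $O(n\nu/\eps^2)$. All of these sketches, like that of~\cite{wu}, compress only the inner dimension.

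Frequent Directions~\cite{fd} and Co-occurring Directions~\cite{cod} use $O(n\tilde r/\eps)$ space, but they read complete rows. The hard instances above rely on the entries of a row arriving at different times.

{\bf Low rank approximation:}

Formula~\eqref{nystrom} and its one-pass analysis come from~\cite{cw,tyuc17,nak}, and the range-finding argument in Lemma~\ref{one} follows~\cite{hmt,cnw}. The idea of pairing range sketches with a larger two-sided core was used for a single matrix in~\cite{bwz,tyuc19}. Those methods use one core. Our sketch uses a sequence of cores of different shapes, and it stores nothing of length $d$.

{\bf Multilevel estimation:}

Telescoping with shared randomness, and allocating samples by variance and cost, are due to Heinrich~\cite{heinrich} and Giles~\cite{giles}. Wu and Polydorides~\cite{wp} applied them to matrix multiplication by sampling, and Hallman and Troester~\cite{ht} to trace estimation. Hutch++~\cite{hutch} reduces the variance of a trace estimate by subtracting a low rank approximation. What we add is a hierarchy of ranks that can be sketched in one pass, its spectral analysis in Lemma~\ref{sum}, and the proof that the resulting size is optimal.

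{\bf Lower bounds for sketches:}

Treating a linear sketch as a Gaussian channel is a standard method; see, for example,~\cite{pw}. Li and Woodruff~\cite{lw} used a planted rank-one signal to show that estimating the operator norm of a $(k/\eps^2)\times k$ matrix within a factor $1+\eps$ takes $\Omega(k^2/\eps^2)$ measurements. This is the closest precedent for the second term of Theorem~\ref{lower} when the profile is flat. The row and column weights in Lemma~\ref{hidden} are what allow us to treat every profile.

\end{document}
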